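# The capacity of stochastic neural networks with general linear symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Markov kernels from $d\times m$ matrices to $\mathbb R^d$, for fixed $d\ge2$, that are $\mathrm{GL}(d)$-equivariant and continuous at every input, including singular ones. We ask how many Gaussian inputs they can memorise with error and failure probability at most a fixed $\varepsilon<1/20$. For deterministic kernels and their mixtures, the answer has order $m$. For general kernels it is at least exponential in $m$ when $d\le4$, but lies between orders $m^2/\log m$ and $m^4$ when $d\ge6$. We do not determine which behaviour occurs for $d=5$.

Some learning problems take as input a list of $m$ vectors in $\mathbb R^d$ with no preferred basis, and ask for another vector. If the input is stored as a matrix $x\in\mathbb R^{d\times m}$, the natural constraint on a model is

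$$k(dy\,|\,gx)=g\cdot k(dy\,|\,x)\qquad\text{for all }x\in\mathbb R^{d\times m}\text{ and }g\in\mathrm{GL}(d).\tag{1}$$

Here $k$ is a Markov kernel, so the model may be stochastic, and $g$ acts on distributions by pushforward. Cornish [Cor; Cor24] develops this notion of equivariance in the Markov category $\mathsf{TopStoch}$ of continuous kernels, and treats the general linear group as an example. We ask how much the randomness adds to what such a model can express.

We write $\mathcal K$ for the set of weakly continuous kernels $\mathbb R^{d\times m}\to\mathbb R^d$ satisfying (1), and assume $m\ge d\ge2$ throughout. No architecture is imposed. Continuity is required at all inputs, as holds for any network assembled from continuous layers.

This requirement matters. Symmetrisation along $\mathrm O(d)\to\mathrm{GL}(d)$ uses an equivariant kernel into the coset space, which consists of the positive definite matrices. The map $x\mapsto xx^T$ serves on inputs of full rank. No such kernel exists on all inputs, since its value at $0$ would be a scale-invariant probability distribution. We therefore need another description of $\mathcal K$.

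**Deterministic vs. stochastic equivariance** Call $\phi:\mathbb R^m\to\mathbb C$ *$d$-positive* if it is continuous, satisfies $\phi(0)=1$, and is positive definite on every subspace of dimension at most $d$.

**Theorem 1.** *The formula*

$$\int e^{\mathrm i\langle\xi,y\rangle}\,k(dy\,|\,x)=\phi(x^T\xi)\tag{2}$$

*gives a bijection between $\mathcal K$ and the $d$-positive functions. The deterministic members of $\mathcal K$ are exactly the maps $x\mapsto xa$ with $a\in\mathbb R^m$.*

*Proof.* Let $k\in\mathcal K$. Invertible matrices are dense, so (1) holds for all $d\times d$ matrices $g$. Put $\phi(v)=\int e^{\mathrm iy_1}k(dy\,|\,e_1v^T)$. Taking $g=e_1\xi^T$ in (1) gives (2). Every subspace of dimension at most $d$ is the range of some $x^T$, so $\phi$ is $d$-positive.

Conversely, if $\phi$ is $d$-positive, Bochner's theorem defines $k$ through (2). It is continuous by Lévy's continuity theorem, and equivariant because $(gx)^T\xi=x^T(g^T\xi)$.

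If $k$ is given by a function $f$, the same choice of $g$ gives $\langle\xi,f(x)\rangle=h(x^T\xi)$, where $h(v)=f(e_1v^T)_1$. Thus $h$ is linear on every plane, and hence linear. ∎

Let $\mathcal L\subseteq\mathcal K$ consist of the random linear maps $x\mapsto xA$, where $A$ is a random vector in $\mathbb R^m$. By Theorem 1, these are all the networks $f(x,U)$ for which $f(\cdot,u)$ is continuous and equivariant at each value $u$ of the noise.

When $m>d$ there are other members of $\mathcal K$. One is $x\mapsto(xx^T)^{1/2}U$ with $U$ uniform on the unit sphere. Its function $\phi$ is radial, and no rotation-invariant law on $\mathbb R^m$ has a $d$-dimensional marginal carried by the unit sphere.

**Capacity** We measure the gap between $\mathcal L$ and $\mathcal K$ by memorisation. A class of kernels *$\varepsilon$-shatters* inputs $x_1,\dots,x_N$ if, for all labels $y_1,\dots,y_N\in[-1,1]^d$, it contains a kernel $k$ with

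$$k\big(\{y:\|y-y_i\|_\infty\le\varepsilon\}\,\big|\,x_i\big)\ge1-\varepsilon\qquad\text{for all }i.$$

Let the inputs have independent $N(0,1/m)$ entries. The *capacity* $\mathrm{cap}_\varepsilon$ of the class is the supremum of those $N$ for which it $\varepsilon$-shatters the inputs with probability at least $1/2$.

**Theorem 2.** *Fix $d\ge2$ and $0<\varepsilon<1/20$. There are constants $c,C>0$, depending only on $d$ and $\varepsilon$, such that the following hold for all large $m$.*

1. *For every $d$, we have $\lfloor m/d\rfloor\le\mathrm{cap}_\varepsilon(\mathcal L)\le Cm$.*
2. *If $d\le4$, then $\mathrm{cap}_\varepsilon(\mathcal K)\ge e^{cm}$.*
3. *For every $d$, we have $\mathrm{cap}_\varepsilon(\mathcal K)\ge cm^2/\log m$.*
4. *If $d\ge6$, then $\mathrm{cap}_\varepsilon(\mathcal K)\le Cm^4$.*
5. *If $d\ge3$, then $\mathrm{cap}_\varepsilon(\mathcal K)\le e^{Cm}$.*

Equivariance in distribution is therefore more expressive than equivariance of individual samples in every dimension $d\ge2$. The advantage is exponential up to dimension four, and only polynomial from dimension six onwards.

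Both sides of this transition come from the fourth moment. A law that is almost deterministic can share three moments with a centred Gaussian, but not four. We show that the mismatch can be absorbed by a heavy-tailed component when $d\le4$. When $d\ge6$, five spare coordinates estimate the scale of the noise well enough to detect it.

**Related work** Equivariant kernels have been represented by equivariant functions of noise for compact groups [BT20] and for proper actions [Law+25]. The action here is not proper. Continuity of symmetrisation is studied in [DLS24], and methods for noncompact groups appear in [Shu+25; Zho+26]. We know of no earlier capacity bounds for $\mathcal K$.

The linearity statement in Theorem 1 goes back in essence to Obenchain [Obe71]. Radial $d$-positive functions are described by Schoenberg's theorem [Sch38]. Compatible local distributions with no global extension are the subject of contextuality [AB11].

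Our proofs borrow two ideas. One is hiding a direction by matching Gaussian moments [DKS17]. The other is repairing approximate local distributions by mixing in noise, as in work on integrality gaps [RS09]. The dependence on dimension resembles that in the Fourier solution of the Busemann–Petty problem [Kol05], although we use no results from that theory.

**Local functionals** Let $\phi$ be $d$-positive. On each subspace $E$ of dimension at most $d$, it is the characteristic function of a random linear functional $a:E\to\mathbb R$. These laws are compatible with restriction. Probabilities involving at most $d$ values $a(v)$ are therefore well defined, even though $a$ need not exist globally. When the arguments $v$ are random, we sample them first and then sample $a$.

By (2), the output coordinates of $k$ at $x$ are the values of $a$ on the rows of $x$. The lower bounds thus reduce to a scalar problem. Let $v_1,\dots,v_n$ be the $n=dN$ rows of the inputs, let $b_1,\dots,b_n\in[-1,1]$ be the corresponding label coordinates, and put $\delta=\varepsilon/(3d)$. By a union bound, it suffices to find a $d$-positive function with

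$$\mathbb P\big(|a(v_i)-b_i|>\delta\big)\le3\delta\qquad\text{for all }i.\tag{3}$$

**Fitting a few inputs** Set

$$\sigma^2=2/\delta,\qquad\tau^2=\delta^3/24,\qquad\theta=\tau^2/\sigma^2.$$

Choose independent random variables $A_i$ with $\mathbb P(A_i=b_i)\ge1-\delta$ and

$$\mathbb EA_i=0,\qquad\mathbb EA_i^2=\sigma^2,\qquad\mathbb EA_i^3=0.$$

To do so, put mass $1-\delta$ at $b_i$. The remaining mass, once normalised, must have three prescribed moments, and its prescribed variance is at least $(1-\delta)/\delta^2>0$. A two-point law can have any mean, positive variance and third moment, and depends continuously on them. We may therefore take the $A_i$ bounded by a constant depending only on $\delta$.

Define

$$\rho_i(t)=e^{\sigma^2t^2/2}\,\mathbb Ee^{\mathrm itA_i},\qquad\gamma(v)=e^{-(\sigma^2+2\tau^2)|v|^2/2}.$$

The moment conditions give $\rho_i(t)=1+O(t^4)$. Each derivative of $\rho_i$ is bounded on bounded sets, uniformly in $i$.

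Call a set $I$ of indices *admissible* if the Gram matrix of $(v_i)_{i\in I}$ is within $\theta$ of the identity in operator norm. For such a set,

$$\Phi_I(v)=\gamma(v)\prod_{i\in I}\rho_i(\langle v_i,v\rangle)$$

is the characteristic function of $A_I=\sum_{i\in I}A_iv_i+Z$. Here $Z$ is an independent centred Gaussian with covariance

$$(\sigma^2+2\tau^2)\,\mathrm{Id}-\sigma^2\sum_{i\in I}v_iv_i^T\ \succeq\ \tau^2\,\mathrm{Id}.$$

This random linear map fits the indices in $I$. Indeed, for $i\in I$, the difference $\langle A_I,v_i\rangle-|v_i|^2A_i$ has mean zero and variance

$$(\sigma^2+2\tau^2)|v_i|^2-\sigma^2|v_i|^4\le6\tau^2.$$

Since $\big||v_i|^2-1\big|\le\theta\le\delta/2$, Chebyshev's inequality gives

$$\mathbb P\big(|\langle A_I,v_i\rangle-b_i|>\delta\big)\le2\delta\qquad(i\in I).\tag{4}$$

Given a $d$-dimensional subspace $E$, write $p_i$ for the orthogonal projection of $v_i$ onto $E$, and put $\lambda_i=|p_i|$. Summing over an orthonormal basis of $E$ gives

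$$\sum_{i\in I}\lambda_i^2\le2d\qquad\text{for admissible }I.\tag{5}$$

**Gluing local models** We will use a different set $I$ on each subspace. The next lemma shows that these models need only agree approximately with one global function.

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\chi_R(v)=\chi(|v|/R)$. For a smooth function $\omega$ on $E$, write

$$\|\omega\|_j=\sum_{l\le j}\int_E|\nabla^l\omega|.$$

**Lemma 3.** *There are $R\ge1$ and $\beta>0$, depending only on $d$ and $\delta$, with the following property. Let $u:\mathbb R^m\to\mathbb C$ be smooth, with $u(0)=1$ and $u(-v)=\overline{u(v)}$. Suppose that for each $d$-dimensional subspace $E$ there is an admissible set $I$, containing every $i$ with $v_i\in E$, such that $\omega=\chi_R(u-\Phi_I)|_E$ satisfies*

$$\|\omega\|_d\,\|\omega\|_{d+1}\le\beta.$$

*Then some $d$-positive function satisfies (3).*

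*Proof.* Let $q(v)=\mathbb E\exp(-|v|^2/(2S))$, where $S$ is chi-squared with $1/2$ degree of freedom. On $E$, this is the characteristic function of a Student density proportional to $(1+|y|^2)^{-(2d+1)/4}$. That density is at least $c_d(1+|y|)^{-d-1/2}$.

We claim that

$$\phi=(1-\delta)\chi_Ru+\delta q$$

has the required properties. It is continuous and $\phi(0)=1$. On $E$, put $\omega'=(1-\chi_R)\Phi_I$, so that

$$\phi=(1-\delta)\Phi_I+\big[\delta q+(1-\delta)(\omega-\omega')\big].\tag{6}$$

Integrating by parts $d$ times and $d+1$ times, and taking the geometric mean of the two bounds, shows that the inverse Fourier transform of $\omega$ satisfies

$$|\check\omega(y)|\le C_d\big(\|\omega\|_d\|\omega\|_{d+1}\big)^{1/2}(1+|y|)^{-d-1/2}.\tag{7}$$

The same bound holds for $\omega'$, and both transforms are real.

On $E$, the function $\Phi_I$ is the product of two factors. The first is a Gaussian whose quadratic form has eigenvalues in $[\tau^2,\sigma^2+2\tau^2]$. The second is the characteristic function of $\sum_{i\in I}A_ip_i$. By (5) and Hoeffding's inequality, the moments of this sum up to order $d+1$ are bounded in terms of $d$ and $\delta$. The derivatives of the second factor up to that order are therefore bounded too. It follows that $\|\omega'\|_{d+1}\to0$ as $R\to\infty$, uniformly in $m$, $E$ and $I$.

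Choose $R$ large and $\beta$ small. By (7), the bracket in (6) is then the Fourier transform of a nonnegative integrable function. Hence $\phi$ is $d$-positive. Moreover, its law on $E$ dominates $1-\delta$ times the law of $\langle A_I,\cdot\rangle|_E$. Taking $E$ to contain $v_i$ and using (4) gives (3). ∎

We fix this $R$ from now on, and let $B=\{v\in E:|v|\le2R\}$. Put $F_i(v)=\rho_i(\langle p_i,v\rangle)$ for $v\in E$. Since $\rho_i(t)=1+O(t^4)$, whenever $|v_i|\le2$ we have

$$\|F_i-1\|_{C^j(B)}\le C\lambda_i^4\qquad\text{for }j\le\max(5,d+1).\tag{8}$$

Here and in the next two proofs, $C$ depends only on $d$ and $\delta$.

**Exponential capacity in low dimensions** The main construction needs no randomness in the data, and places no explicit limit on the number of inputs.

**Proposition 4.** *Let $d\le4$. There is $\kappa>0$, depending only on $d$ and $\delta$, such that (3) can be achieved for all labels whenever the Gram matrix of $v_1,\dots,v_n$ is entrywise within $\kappa$ of the identity.*

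*Proof.* Let $0<\eta\le1$, to be chosen at the end. Put

$$n_0=\lceil8dR^2/\eta^2\rceil,\qquad\kappa=\theta/n_0.$$

Every set of at most $n_0$ indices is then admissible. Define

$$D_i(t)=\chi(t/\eta)\,(\rho_i(t)-1),\qquad u(v)=\gamma(v)\prod_{i=1}^n(\rho_i-D_i)(\langle v_i,v\rangle).$$

The $i$th factor equals $1$ when $|\langle v_i,v\rangle|\le\eta$.

Fix $E$ and let $I=\{i:\lambda_i>\eta/(2R)\}$. This set contains every $i$ with $v_i\in E$. It has fewer than $n_0$ elements, since any $n_0$ of them would violate (5), and so it is admissible. The factors with $i\notin I$ equal $1$ on $B$. Writing $H_i(v)=D_i(\langle p_i,v\rangle)$, the error in Lemma 3 is therefore

$$\omega=\chi_R\,\gamma\,\Big(\prod_{i\in I}(F_i-H_i)-\prod_{i\in I}F_i\Big).$$

For $j\le5$, the Leibniz rule gives $|D_i^{(j)}|\le C\eta^{4-j}$. Hence $|\nabla^jH_i|\le C\lambda_i^j\eta^{4-j}$. Also, $H_i$ is supported in the slab $|\langle p_i,v\rangle|\le2\eta$, which meets $B$ in volume at most $C\eta/\lambda_i$. For $i\in I$ we have $\eta<2R\lambda_i$, so these facts give

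$$\|H_i\|_{C^4(B)}\le C\lambda_i^4,\qquad\int_B|\nabla^5H_i|\le C\lambda_i^4,\qquad\sum_{j\le4}\int_B|\nabla^jH_i|\le C\eta\lambda_i^3.\tag{9}$$

Consider the norm

$$\|f\|_*=\|f\|_{C^4(B)}+\int_B|\nabla^5f|.$$

The Leibniz rule gives $\|f(1+h)\|_*\le\|f\|_*(1+C\|h\|_*)$. By (8) and (9), both $F_i-1$ and $F_i-H_i-1$ have norm at most $C\lambda_i^4$. By (5), the sums of $\lambda_i^3$ and of $\lambda_i^4$ over $I$ are at most $C$.

Consequently, any product over a subset of $I$ whose $i$th factor is $F_i$ or $F_i-H_i$ has norm $\|\cdot\|_*$ at most $C$. In particular, $\|\omega\|_5\le C$.

Now telescope the difference of products in $\omega$. This writes it as a sum over $i\in I$ of $-H_i$ times a product of the kind just bounded. The last estimate in (9) gives

$$\|\omega\|_4\le C\eta\sum_{i\in I}\lambda_i^3\le C\eta.$$

Since $d\le4$, we obtain $\|\omega\|_d\|\omega\|_{d+1}\le C\eta$. Choose $\eta$ so that this is at most $\beta$, and apply Lemma 3. ∎

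For Gaussian rows, Bernstein's inequality shows that each Gram entry differs from its mean by more than $\kappa$ with probability at most $2e^{-c'\kappa^2m}$, for an absolute constant $c'>0$. A union bound over the $n^2$ entries proves part 2 of Theorem 2.

**Superlinear capacity in every dimension** With fewer inputs, the cutoff at scale $\eta$ is unnecessary. This removes the restriction on $d$.

*Proof of Theorem 2, part 3.* Take $N=\lceil cm^2/\log m\rceil$, so that $m\le n\le m^2$ for large $m$. Two standard facts hold with probability tending to one.

First, by the restricted isometry property of Gaussian matrices [Bar+08], every set of at most $\ell=\lfloor c_1m/\log m\rfloor$ indices is admissible, where $0<c_1\le1$ depends only on $\theta$. Second, the bound on the norm of a Gaussian matrix [Ver18] gives $\|\sum_iv_iv_i^T\|\le9n/m$.

Put

$$u(v)=\gamma(v)\prod_{i=1}^n\rho_i(\langle v_i,v\rangle).$$

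Given $E$, let $I$ consist of $\ell$ indices with the largest values of $\lambda_i$. By (5), every $i\notin I$ has $\lambda_i^2\le2d/\ell$. For large $m$, the set $I$ therefore contains every $i$ with $v_i\in E$. Moreover,

$$\sum_{i\notin I}\lambda_i^4\le\frac{2d}{\ell}\cdot\frac{9dn}{m}\le Cc.$$

The error in Lemma 3 is

$$\omega=\chi_R\,\Phi_I\,\Big(\prod_{i\notin I}F_i-1\Big).$$

The proof of that lemma bounds $\Phi_I$ in $C^{d+1}(B)$. So (8) and the Leibniz rule give $\|\omega\|_{d+1}\le C(e^{Cc}-1)$. For small $c$, Lemma 3 applies. ∎

**Upper bounds** We show that even the constant labels $y_i=(1,\dots,1)$ cannot be fitted. From here on, $v_1,\dots,v_N$ denote the first rows of the inputs, multiplied by $\sqrt m$. They are independent standard Gaussian vectors. Define

$$\mathrm{err}(\phi)=\frac1N\sum_{i=1}^N\mathbb P\big(a(v_i)\le0\big),$$

with the sample held fixed. Shattering requires $\mathrm{err}(\phi)\le\varepsilon$ for some $\phi$ in the class.

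In each case we prove $\mathrm{err}(\phi)\ge1/20-C\Delta$ for all $\phi$ in the class, where $C$ is absolute and $\Delta\ge0$ depends only on the sample. By Markov's inequality, shattering then has probability at most

$$\frac{C\,\mathbb E\Delta}{1/20-\varepsilon}.\tag{10}$$

*Proof of Theorem 2, part 1.* The sets $\{v:\langle a,v\rangle>0\}$ have Gaussian measure at most $1/2$ and form a class of VC dimension $m$. The VC inequality [Ver18] gives $\mathrm{err}\ge1/2-\Delta$ for all linear maps, with $\mathbb E\Delta\le C\sqrt{m/N}$. This passes to mixtures, and (10) gives the upper bound. If $dN\le m$, the rows of the inputs are almost surely linearly independent, so a linear map fits any labels exactly. ∎

The remaining parts use two observations. The first is that, for independent standard Gaussian vectors $w_1,\dots,w_j$ with $j\le d$,

$$(a(w_1),\dots,a(w_j))\ \text{ has a rotation-invariant law on }\mathbb R^j.\tag{11}$$

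Indeed, its characteristic function $\zeta\mapsto\mathbb E\,\phi(\sum_l\zeta_lw_l)$ depends only on $|\zeta|$.

For the second, let $v\mapsto K_v$ take values in a Hilbert space, and put

$$\Delta=\Big\|\frac1N\sum_iK_{v_i}-\mathbb EK_v\Big\|.$$

Then every function of the form $F(v)=\langle f,K_v\rangle$ satisfies

$$\frac1N\sum_iF(v_i)\ge\mathbb EF(v)-\|f\|\Delta,\qquad\text{where }\ \mathbb E\Delta\le\Big(\frac{\mathbb E\|K_v\|^2}{N}\Big)^{1/2}.\tag{12}$$

**Polynomial capacity in high dimensions** A kernel in $\mathcal K$ may have no finite moments. In dimension at least six, however, it acquires four of them after normalisation, and these are polynomial in the input.

Let $d\ge6$. Take independent standard Gaussian vectors $w_1,\dots,w_5$, and put $z=(a(w_1),\dots,a(w_5))$. For fixed $v\in\mathbb R^m$, the pair $(a(v),z)$ has a well-defined law.

**Lemma 5.** *For every $v$, we have $a(v)=0$ almost surely on the event $z=0$. For $j\in\{1,2,4\}$, the expectation*

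$$M_j(v)=\mathbb E\big[(a(v)/|z|)^j;\ z\ne0\big]$$

*is finite for every $v$, and is a polynomial of degree at most $j$. If $\pi_0=\mathbb P(z=0)$, then the means of $M_1,M_2,M_4$ under a standard Gaussian $v$ are $0$, $(1-\pi_0)/3$ and $1-\pi_0$ respectively.*

*Proof.* First let $v$ be standard Gaussian. By (11), the vector $(a(v),z)\in\mathbb R^6$ is zero with probability $\pi_0$, and otherwise has uniform direction. In the latter case, $a(v)/|z|$ has the law of $G/|\zeta|$, where $G$ and $\zeta$ are independent standard Gaussians in $\mathbb R$ and $\mathbb R^5$. Since $\mathbb E|\zeta|^{-2}=\mathbb E|\zeta|^{-4}=1/3$, we obtain the stated means.

For $s>0$, define

$$\Psi_s(v)=\mathbb E\,\phi\Big(v+s\sum_{l=1}^5\zeta_lw_l\Big).$$

Conditionally on $\zeta$, this is the convolution of the bounded function $\phi$ with $N(0,s^2|\zeta|^2\,\mathrm{Id})$. The derivatives of order $j$ of that convolution are continuous and bounded by a constant times $(s|\zeta|)^{-j}$. Since $\mathbb E|\zeta|^{-4}<\infty$, dominated convergence shows that $\Psi_s\in C^4(\mathbb R^m)$.

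On the other hand, integrating first over $\zeta$ gives

$$\Psi_s(tv)=\mathbb E\big[e^{\mathrm ita(v)}e^{-s^2|z|^2/2}\big]\qquad(t\in\mathbb R).$$

As a function of $t$, this is the Fourier transform of a finite positive measure. Because it is $C^4$, that measure has four finite moments, given by the derivatives at zero. Thus, for $j\le4$,

$$M_{j,s}(v):=\mathbb E\big[a(v)^je^{-s^2|z|^2/2}\big]=\mathrm i^{-j}\,\partial_v^j\Psi_s(0)$$

is a homogeneous polynomial of degree $j$ in $v$.

We now integrate over $s$, using

$$\int_0^\infty s^{j-1}e^{-s^2r^2/2}\,ds=c_jr^{-j},$$

where the value is infinite for $r=0$. For $j=2,4$, the nonnegative polynomials $c_j^{-1}\int_{1/T}^Ts^{j-1}M_{j,s}\,ds$ increase pointwise, as $T\to\infty$, to

$$\mathbb E\big[a(v)^j|z|^{-j}\big],$$

with the convention $0\cdot\infty=0$. By the first paragraph, their Gaussian means are bounded. They therefore lie in a bounded subset of a finite-dimensional space, so their limit is finite everywhere and is a polynomial.

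Finiteness forces $a(v)=0$ almost surely on $z=0$, and the limit is then $M_j$. For $j=1$, the same integral converges absolutely because $M_2(v)<\infty$. Its limit $M_1$ is linear. ∎

*Proof of Theorem 2, part 4.* Consider the polynomial

$$P(t)=-t(t-\sqrt2)^2(t+2\sqrt2)=-t^4+6t^2-4\sqrt2\,t.$$

It is nonpositive for $t\ge0$, and its maximum is $9+6\sqrt3<20$. Hence $P(t)\le20\cdot\mathbf 1_{\{t\le0\}}$. Applying this to $t=a(v)/|z|$ and using Lemma 5, we get, for every $v$,

$$\mathbb P(a(v)\le0)\ge\pi_0+\frac{F(v)}{20},\qquad F=-M_4+6M_2-4\sqrt2\,M_1.$$

Under the Gaussian measure, $F$ has mean $1-\pi_0$. Since $|M_1|\le M_2^{1/2}$, it also has $L^1$ norm at most $7$.

For polynomials of degree at most four, Gaussian hypercontractivity gives $\|F\|_{L^4}\le9\|F\|_{L^2}$ [ODo14]. Together with Hölder's inequality, this yields $\|F\|_{L^2}\le81\|F\|_{L^1}\le567$.

Apply (12) with $K$ the reproducing kernel of the polynomials of degree at most four in Gaussian $L^2$. Then $\mathbb E\|K_v\|^2$ is the dimension of that space, which is $\binom{m+4}{4}$. For all $d$-positive $\phi$ simultaneously,

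$$\mathrm{err}(\phi)\ge\frac1{20}-29\Delta,\qquad\mathbb E\Delta\le\sqrt{\binom{m+4}{4}\Big/N}.$$

The conclusion follows from (10). ∎

**An exponential upper bound** Finally, we show that the growth in part 2 is of the right type for $d=3,4$.

*Proof of Theorem 2, part 5.* Let $w,w'$ be independent standard Gaussian vectors and put $r=1/64$. Define

$$f(v)=\mathbb P\big(a(v)\le-|a(w')|/8\big),\qquad v'=\sqrt{1-r^2}\,v+rw.$$

Since $d\ge3$, we may sample $a$ on the span of $v,w,w'$. If $a(v')\le-|a(w')|/8$ and $|a(w)|\le8|a(w')|$, then linearity gives $a(v)\le0$. By (11), the second condition fails with probability at most $1/8$. Hence

$$\mathbb P(a(v)\le0)\ge\mathbb E_wf(v')-1/8.$$

Also by (11), the Gaussian mean of $f$ is at least $3/8$.

We have $\mathbb E_wf(v')=\langle f,K_v\rangle$ in Gaussian $L^2$, where $K_v$ is the density of $v'$ relative to the standard Gaussian. Mehler's formula gives

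$$\mathbb E\|K_v\|^2=\sum_{\alpha\in\mathbb N_0^m}(1-r^2)^{|\alpha|}=r^{-2m}.$$

Since $\|f\|_{L^2}\le1$, the bound (12) yields $\mathrm{err}(\phi)\ge1/4-\Delta$ with $\mathbb E\Delta\le64^m/\sqrt N$. Now apply (10). ∎

**Open questions** Our two main arguments both stop at $d=5$. The construction would need $\|\omega\|_5\|\omega\|_6$ to be small, while Lemma 5 would need $|\zeta|^{-4}$ to be integrable near the origin of $\mathbb R^4$. In that dimension we prove only parts 3 and 5 of the bounds on $\mathcal K$. We have also not determined the exact exponent for $d\ge6$, or proved an upper bound for $d=2$. The kernels constructed here have explicit characteristic functions, but we make no claim about efficient sampling or training.
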